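\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\uD}{\underline{\Delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large The sample size cost of FDR and pFDR control under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data is needed to control the false discovery rate (FDR) or the positive false discovery rate (pFDR) on $J$ arbitrarily dependent data streams. We prove lower bounds for all sequential procedures and give procedures that match them. For normal streams with Kullback--Leibler information $I$, controlling pFDR together with its type~II analog, using at most $t\log J/I$ observations per stream, is impossible for large $J$ if $t<1/2$. If $t>1/2$, the minimax expected sample size is $\{(1-t)_+^2/(4t)+o(1)\}\log J/I$, and without truncation it is bounded in $J$. A bounded fixed sample size suffices under independence, so the logarithmic cost is caused by dependence and is removed by sequential sampling. For pFDR alone we find the exact detection boundaries. For dense signals they are $t=1/3$ if power is required under every dependence, and $t=1/5$ if it is required only under independence. For general distributions, the attainable detection delays are described by a Kraft inequality. It shows that no procedure avoids the excess delay of order $\log\log J$ incurred by the Benjamini--Yekutieli correction.
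\end{abstract}

\section{Introduction}

A multiple testing procedure is usually protected against arbitrary dependence by computing its worst case error rate and shrinking its critical values accordingly. For the step up procedure of \citet[][hereafter BH]{BH95} with $J$ hypotheses, this gives the factor of about $\log J$ of \citet[][hereafter BY]{BY01}. \citet{GR08} showed that this factor is sharp for that procedure and found a smaller one for step down procedures. \citet{BS20} and \citet{HB24} carried the two constructions over to sequential data. \citet{HB24} also controlled the positive false discovery rate (pFDR) and its type~II analog (pFNR), by shrinking the step values further by a lower bound on the probability of a rejection or an acceptance. They reported sample size savings of 45--65\% over fixed-sample testing in simulations.

Results of this kind calibrate a given procedure. They do not say how much data the guarantee itself requires, whether the corrections could be avoided by some other procedure, or how large the advantage of sequential sampling can be. This paper answers these questions.

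The existing optimality theory for sequential FDR and pFDR control mainly concerns a fixed number of independent streams and vanishing error levels. \citet{He21} give the first-order theory, and \citet{LS26} the second-order theory for FDR. \citet{MN11} compare sequential and fixed-sample support recovery for many independent streams, and \citet{Chi07} finds minimum sample sizes for pFDR control in a random effects model with a given proportion of signals. For dependent streams whose test statistics are e-processes in a common filtration, the e-BH procedure needs no correction \citep{WR22,WDR25}. In that setting \citet{Lin26} bound the number of samples needed to discover all signals, and \citet{TGH26} find the correction that Simes' test needs on running maxima. Under arbitrary dependence BY can be improved by randomization \citep{XR23} and by closure \citep{Xu25}, so sharpness of its constant is not an optimality statement. We know of no earlier matching bounds over all sequential procedures for the problem posed by \citet{HB24}.

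Our main finding is that dependence has a first-order cost for pFDR, which it does not have for FDR. When there is just one signal, a procedure can offset its false discoveries only by sometimes rejecting that signal alone. This requires the signal's likelihood ratio to reach order $J$ before sampling ends, an event whose probability $\gamma$ may be very small. Under the same configuration, dependent null streams can imitate a large group of signals as easily as one null stream can imitate one signal. Even a large group must therefore be tested at a level of order $\gamma$. Thus a factor like the one Hankin and Bartroff insert for their procedure is forced on every procedure. We also show that the cost of the BY factor is unavoidable.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:two} treats procedures controlling both pFDR and pFNR, and Section~\ref{sec:rej} treats rejective procedures controlling FDR or pFDR. The bounds in both sections are non-asymptotic and hold with or without truncation. Section~\ref{sec:normal} gives sharp constants for normal data, and Table~\ref{tab:dir} summarizes the results. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

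\begin{table}[ht]
\centering
\caption{Guide to the results. Costs are for normal streams with fixed error levels, in units of $\log J/I$. The rows on power assume a positive fraction of signals. Error control is under arbitrary dependence, except in the first row.}
\label{tab:dir}
\medskip
\small
\begin{tabular}{l|l|c|l}
Requirement & Quantity & Cost & Result\\\hline
pFDR and pFNR, independence assumed & fixed sample size & $0$ & Proposition~\ref{prop:free}\\
FDR and FNR & fixed sample size & $0$ & Proposition~\ref{prop:free}\\
pFDR, power under independence & fixed sample size & $1/5$ & Theorem~\ref{thm:phase}\\
pFDR, power under any dependence & fixed sample size & $1/3$ & Theorem~\ref{thm:phase}\\
pFDR and pFNR & fixed sample size & $1/2$ & Theorem~\ref{thm:trade}\\
pFDR and pFNR, truncation at $t>1/2$ & expected sample size & $(1-t)_+^2/(4t)$ & Theorem~\ref{thm:trade}\\
pFDR and pFNR, untruncated & expected sample size & $0$ & Theorem~\ref{thm:two}
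\end{tabular}
\end{table}

\section{Set up}\label{sec:setup}

\subsection{Data streams, procedures, and error metrics}

There are $J\ge6$ data streams, indexed by $[J]=\{1,\ldots,J\}$. The observations $X^{(j)}_1,X^{(j)}_2,\ldots$ in stream $j$ are i.i.d.\ with density $f_0$, in which case the stream is \emph{null}, or with density $f_1$, in which case it is a \emph{signal}. The two distributions are distinct and mutually absolutely continuous. Write $P_0,P_1$ for the corresponding laws of a whole stream, or \emph{path}. A \emph{joint law} is any distribution of the array of $J$ paths under which each path has law $P_0$ or $P_1$. As in \citet{HB24}, nothing is assumed about the dependence between streams.

Fix a truncation point $N\le\infty$. When $N$ is finite, a path means its first $N$ observations. A \emph{procedure} terminates each stream $j$ at a time $\tau_j\le N$ and then rejects or accepts it. Its actions at time $n$ may depend on the first $n$ observations of all the streams and on independent auxiliary randomness. A stream that never terminates counts as accepted. Our lower bounds hold for this whole class. The procedures we construct use no observations from terminated streams.

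Let $R$ be the number of rejections, $V$ the number of rejected nulls, and $W$ the number of accepted signals. Fix $q_1,q_2\in(0,1/4]$. A procedure \emph{controls FDR} if $E[V/(R\vee1)]\le q_1$ under every joint law. The pFDR of \citet{Storey02} is $E(V/R\mid R>0)$. With no signals it equals $1$ whenever it is defined, so that case must be excluded. We say that a procedure \emph{controls pFDR} if
\begin{equation}\label{eq:pfdr}
E(Z)\le0,\qquad\text{where } Z=(V/R-q_1)\ind\{R>0\},
\end{equation}
under every joint law with at least one signal. Control of FNR and pFNR at level $q_2$ is defined in the same way from $W$ and $J-R$, with at least one null required for pFNR.

\subsection{Single-stream quantities}

Let $\Lambda(n)=\sum_{i\le n}\xi_i$, with $\xi_i=\log\{f_1(X_i)/f_0(X_i)\}$, be the log-likelihood ratio of a path, and let $\Lambda^{(j)}(n)$ be that of stream $j$. Assume that $\xi_1$ has finite variance under $P_0$ and $P_1$, and put $I_1=E_1\xi_1$ and $I_2=-E_0\xi_1$. The letter $C$ denotes constants depending only on $f_0,f_1$. For $y>1$ define
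\[
\gamma_1(y)=P_1(\Lambda(n)\ge\log y\text{ for some }n\le N),\qquad
\gamma_2(y)=P_0(\Lambda(n)\le-\log y\text{ for some }n\le N).
\]
Both equal $1$ if $N=\infty$. Changing measure at the crossing time gives
\begin{equation}\label{eq:ville}
P_0(\Lambda(n)\ge\log y\text{ for some }n\le N)\le\gamma_1(y)/y\le 1/y,
\end{equation}
and likewise with the hypotheses interchanged. Our bounds are stated in terms of the \emph{effective levels}
\begin{equation}\label{eq:levels}
\oD_i=q_i\wedge\gamma_i(J/3),\qquad \uD_i=q_i\gamma_i(y_i)/16,\qquad\text{where } y_i=8J/q_i,\quad i=1,2.
\end{equation}
The first appears in necessary conditions and the second in sufficient conditions.

\section{Procedures controlling pFDR and pFNR}\label{sec:two}

Call $(\alpha,\beta)$ \emph{attainable} if some test of $f_0$ against $f_1$ based on $N$ observations of one stream, possibly randomized, has type~I and II error probabilities at most $\alpha$ and $\beta$. If $N=\infty$, every pair is attainable. The worst case expected sample size per stream is
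\[
\ESS=\sup\frac1J\sum_{j=1}^JE\tau_j,
\]
where the supremum is over all joint laws.

\subsection{The capped sequential step up procedure}\label{sec:capped}

Let $\eps=(q_1\wedge q_2)/2$, and suppose that a single-stream test $\phi$ attains $(\eps\uD_1,\eps\uD_2)$. For $k\in[J]$ put
\[
b_k=\log\min\{y_1,\;(J/k)^2/\uD_1\},\qquad a_k=\log\min\{y_2,\;(J/k)^2/\uD_2\}.
\]
A stream is \emph{active} until it is terminated. At each time $1\le n\le N$, with $r$ streams rejected and $c$ accepted so far, proceed as follows.
\begin{enumerate}
\item Find the largest $s\ge1$, if any, such that at least $s$ active streams have $\Lambda^{(j)}(n)\ge b_{r+s}$. Reject these streams.
\item Find the largest $s\ge1$, if any, such that at least $s$ active streams have $\Lambda^{(j)}(n)\le-a_{c+s}$. Accept these streams.
\item If $n=N$, use $\phi$ to give each remaining active stream a provisional decision. Let $K$ be the total number of rejections, final or provisional. If $K<\eps J$, accept all active streams. If $K>(1-\eps)J$, reject all active streams. Otherwise adopt the provisional decisions.
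\end{enumerate}
Steps 1 and 2 are sequential step up rules in the manner of \citet{BS20}, with quadratic step values of the kind covered by \citet{BR08}. The caps $y_i$ guarantee that a lone signal or a lone null has a chance of being identified.

\subsection{Reduction to a single stream}

The next theorem says that the $J$-stream problem is as hard as testing one stream at the effective levels.

\begin{theorem}\label{thm:two}
Let $N\le\infty$.
\begin{enumerate}
\item If a procedure controls pFDR and pFNR, then $(3\oD_1,3\oD_2)$ is attainable, and the procedure satisfies
\[
\ESS\ge\Big(1-\frac4J\Big)\max_{i=1,2}\frac{(1-3\oD_{3-i})\log\{1/(3\oD_i)\}-\log2}{I_i}.
\]
\item If $(\eps\uD_1,\eps\uD_2)$ is attainable, then the capped sequential step up procedure controls pFDR and pFNR. For every $\delta\in(0,1)$ it satisfies
\[
\ESS\le\max_{i=1,2}\frac{\log(1/\uD_i)}{(1-\delta)I_i}+C_\delta,
\]
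where $C_\delta$ depends only on $\delta,f_0,f_1$. In particular, if $N=\infty$ then $\ESS$ is bounded uniformly in $J$.
\end{enumerate}
\end{theorem}

For comparison, the first step values of the untruncated procedures of \citet{HB24} are at most $q_1/J$ and $q_2/J$. If all streams and their statistics coincide, those procedures make no decision until a single-stream test with these error probabilities stops. By Wald's lower bound their $\ESS$ is therefore at least of order $\log J$.

\section{Rejective procedures}\label{sec:rej}

A procedure is \emph{rejective} if it terminates a stream before time $N$ only to reject it. This is the natural form for safety monitoring, where the signals may be few and the concern is how soon they are found. Let $\mM$ be the set of powers of two $1,2,4,\ldots$ not exceeding $J-2$. For $m\in\mM$, define the \emph{delay}
\begin{equation}\label{eq:delay}
D_m=\sup\frac1m\sum_{j\in S}E\tau_j,
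\end{equation}
where the supremum is over all sets $S$ of $m$ streams and all joint laws under which the streams in $S$ are signals. Let $T_j(b)=\inf\{n\ge0:\Lambda^{(j)}(n)\ge b\}$, computed on the untruncated stream, and let
\[
\psi(b)=E_1\{b\wedge\Lambda(N)\}/I_1,
\]
with $\psi(b)=b/I_1$ if $N=\infty$. For $b\ge0$, $\psi(b)$ is within a constant of $E_1\{T_j(b)\wedge N\}$; see Lemma~\ref{lem:walk}.

\subsection{The dyadic rejective procedure}

Let $(c_k)_{k\in\mM}$ be positive and nonincreasing. At each time $n\le N$:
\begin{enumerate}
\item For $k\in\mM$, form the set $A_k(n)=\{j:T_j(c_k)\le n\}$.
\item Find the largest $k$, if any, with $|A_k(n)|\ge k$. Reject the active streams in $A_k(n)$.
\end{enumerate}
Streams still active after time $N$ are accepted. The sets $A_k(n)$ increase with $k$ and $n$, so rejected streams need not be sampled further.

\subsection{The attainable delays}

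In the following theorem, take $\oD=\uD=q_1$ if the error metric is FDR. If it is pFDR, take $\oD=\oD_1$ and $\uD=\uD_1$.

\begin{theorem}\label{thm:kraft}
Let $N\le\infty$, and let the error metric be FDR or pFDR.
\begin{enumerate}
\item For every rejective procedure controlling the metric, there are $B_m\in[0,\infty]$ such that
\begin{equation}\label{eq:kraft}
\sum_{m\in\mM}\frac Jm e^{-B_m}\le36\oD
\quad\text{and}\quad
D_m\ge(1-6\oD)_+\,\psi(B_m)-3/I_1\quad\text{for all }m\in\mM.
\end{equation}
\item Conversely, if $\sum_{m\in\mM}(J/m)e^{-B_m}\le\uD$, then some dyadic rejective procedure controls the metric and has $D_m\le\psi(B_m)+C$ for all $m\in\mM$.
\end{enumerate}
\end{theorem}

As with code lengths in Kraft's inequality, the delays at different numbers of signals draw on a common budget. The factor $1-6\oD$ cannot in general be replaced by $1$. For example, a procedure may spend half of its FDR on rejecting everything at time $0$ with probability $q_1/2$.

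The BH boundary for $m$ rejections is $\log\{J/(mq_1)\}$. Define the \emph{excess delay} $D_m^+$ as in \eqref{eq:delay}, with $\tau_j$ replaced by $(\tau_j-T_j(\log\{J/(mq_1)\}))_+$. This is the time a signal waits after it has reached that boundary.

\begin{corollary}\label{cor:by}
Let $N=\infty$ and $q_1<1/6$. Every rejective procedure controlling FDR has
\[
D_m^+\ge(1-6q_1)\frac{\log\log J}{I_1}-C
\]
for at least half of the $m\in\mM$. Some such procedure has $D_m^+\le(\log\log J)/I_1+C$ for all $m\in\mM$.
\end{corollary}

Dividing the step values by $\log J$ raises the boundaries by $\log\log J$. The corollary thus shows that no procedure, stepwise or not, avoids the worst case cost of the BY correction, apart from the factor $1-6q_1$. Its proof uses joint laws that need not satisfy the common filtration condition of \citet{WDR25}.

\section{Sharp constants for normal streams}\label{sec:normal}

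In this section $f_0$ and $f_1$ are the normal densities with variance $1$ and means $0$ and $\mu>0$, so that $I_1=I_2=I=\mu^2/2$. The joint law is still arbitrary. We let $J\to\infty$ with $\mu,q_1,q_2$ fixed. Except in Proposition~\ref{prop:free}, we take
\[
N=\{t+o(1)\}\frac{\log J}{I},\qquad \kappa=\kappa(t)=\frac{(1-t)_+^2}{4t},\qquad t>0.
\]
Under $P_1$, $\Lambda(N)$ is normal with mean $NI$ and variance $2NI$. After any crossing, the remaining increment is nonnegative with probability at least $1/2$. So $\gamma_1(y)$ lies between $P_1(\Lambda(N)\ge\log y)$ and twice this probability, and $\gamma_2=\gamma_1$ by symmetry. Hence
\begin{equation}\label{eq:kappa}
\oD_i=J^{-\kappa+o(1)},\qquad \uD_i=J^{-\kappa+o(1)}.
\end{equation}
The ratio $\oD_i/\uD_i$ is in fact bounded, since the normal hazard rate at $z$ is at most $1+z_+$. For $t<1$ we also have $N\oD_1\to0$, so the two parts of Theorem~\ref{thm:kraft} determine the attainable pFDR delays to within an additive constant.

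\subsection{Truncation point versus expected sample size}

\begin{theorem}\label{thm:trade}
If $t<1/2$, then for large $J$ no procedure controls both pFDR and pFNR. If $t>1/2$, then for large $J$ such procedures exist, and the infimum of their $\ESS$ is
\[
\{\kappa(t)+o(1)\}\log J/I.
\]
The capped sequential step up procedure attains this value. Its $\ESS$ is bounded if $N\ge\log J/I$.
\end{theorem}

A truncated procedure can be run on a fixed sample of size $N$, so the smallest sufficient fixed sample size is $\{1+o(1)\}\log J/\mu^2$. Since $\kappa(1/2)=1/8$, a sequential procedure with asymptotically the same maximum sample size saves 75\% of it on average. Allowing twice that maximum makes the expected sample size bounded. The next result shows that the logarithmic cost arises only when the positive error metrics are combined with dependence.

\begin{proposition}\label{prop:free}
There is a fixed-sample procedure, with $N$ depending only on $\mu,q_1,q_2$, that controls FDR and FNR under all joint laws. For large $J$ it also controls pFDR and pFNR under the joint laws with independent streams.
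\end{proposition}

\subsection{Detection boundaries for pFDR}

Now suppose there are $m=J^{1-u+o(1)}$ signals, where $0\le u<1$. The \emph{power} is the expected fraction of the signals that are rejected. Let $\Pi_{\rm dep}$ be its infimum over all joint laws with $m$ signals, and let $\Pi_{\rm ind}$ be its infimum over those with independent streams. For FDR control the detection boundary is known to be $u=t$ \citep{AC17,ACR24}. For pFDR control there are two boundaries, both strictly below it when $t<1$:
\[
u_{\rm dep}(t)=t-\kappa,\qquad u_{\rm ind}(t)=\frac{t-\kappa+\sqrt{t^2+2t\kappa}}2 .
\]
The first is positive exactly when $t>1/3$, and the second exactly when $t>1/5$.

The following fixed-sample procedure attains both and does not use $m$. Let $p_j$ be the one-sided $p$-value of stream $j$ at time $N$, and let $\rho(\alpha)=P_1(p_j\le\alpha)$. Put $\ell=1+\log_2J$ and $\pi=P_1(\Lambda(N)\ge\log y_1)$. For $k\in[J]$ put
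\[
\alpha_k'=\frac{q_1\pi k}{8\ell J},\qquad \pi_k=\rho(\alpha_k'),\qquad \alpha_k=\frac{q_1\pi_kk}{16\ell J}.
\]
Draw $U$ uniformly on $(0,1)$. The \emph{three-part procedure} rejects the union of the following sets.
\begin{enumerate}
\item The streams with $\Lambda^{(j)}(N)\ge\log y_1$.
\item Each set $A_k=\{j:p_j\le\alpha'_k\}$, for $k\le J$ a power of two, that satisfies $|A_k|\ge Uk$.
\item The rejections of the step down procedure with step values $\alpha_k$. These are the $r$ smallest $p$-values, where $r$ is maximal such that $p_{(k)}\le\alpha_k$ for all $k\le r$.
\end{enumerate}
The second part is randomized in the manner of \citet{XR23}. Here it serves to guarantee a rejection probability that grows with the number of signals. The third part uses this guarantee to justify larger step values. It relies on the feature of step down rules, familiar from \citet{LR05}, that no rank can be skipped.

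\begin{theorem}\label{thm:phase}
Let $0<t<1$.
\begin{enumerate}
\item The three-part procedure controls pFDR for every $J$. It has $\Pi_{\rm dep}\to1$ if $u<u_{\rm dep}(t)$, and $\Pi_{\rm ind}\to1$ if $u<u_{\rm ind}(t)$.
\item Every sequence of procedures controlling pFDR has $\Pi_{\rm dep}\to0$ if $u>u_{\rm dep}(t)$, and $\limsup\Pi_{\rm ind}\le q_1$ if $u>u_{\rm ind}(t)$.
\end{enumerate}
\end{theorem}

A first-order price for the guarantee is therefore paid even when the streams happen to be independent. Moreover, the limit $u_{\rm dep}$ already applies to i.i.d.\ normal vectors with a known covariance matrix.

\begin{proposition}\label{prop:block}
Let $0<t<1$, $m\le J/2$ and $u>u_{\rm dep}(t)$. Suppose the streams are known to consist of $\lfloor J/(2m)\rfloor$ blocks, each of $m$ identical streams, together with single streams, and that the blocks and single streams are independent. Suppose a procedure satisfies \eqref{eq:pfdr} whenever the only signal is one of the single streams. Then for some choice of one block and one single stream as the signals, its power tends to $0$.
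\end{proposition}

\section{Conclusion}\label{sec:conc}

Under arbitrary dependence, FDR control costs an additive delay of order $\log\log J$. Control of pFDR with useful power costs much more if the sample size is fixed: order $\log J$ observations per stream, however many signals there are. Sequential sampling avoids this cost, because long samples need to be available but seldom need to be taken.

We have assumed a common pair of simple hypotheses. The lower bounds also apply to any composite problem containing such a pair, but sharp constants for heterogeneous streams are not addressed. We do not know whether $u_{\rm ind}$ can be attained without randomization. The numerical constants in the procedures were chosen to keep the proofs short.

\section*{Appendix}
\appendix

\section{Two lemmas for the lower bounds}\label{app:lemmas}

In all lower bounds except Proposition~\ref{prop:block} we may assume that the procedure is \emph{symmetric}, meaning that permuting the streams permutes the conditional law of its output. To see this, relabel the streams uniformly at random before running the procedure. This preserves error control, because the constraints are linear. It does not worsen $\ESS$, $D_m$, $D_m^+$, $\Pi_{\rm dep}$ or $\Pi_{\rm ind}$.

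A \emph{twin law} is a joint law in which streams 1 and 2 are identical signals, and streams $3,\ldots,J$ are null and jointly independent of them. The null streams may depend on each other in any way. Let $F$ be the event that one of the streams $3,\ldots,J$ is rejected.

\begin{lemma}\label{lem:twin}
Consider a symmetric procedure and any twin law. If the procedure controls FDR or pFDR, then $P(F)\le3q_1$. If it controls pFDR, then $P(R>0)\le3\gamma_1(J/3)$, and hence $P(F)\le3\oD_1$.
\end{lemma}

\begin{proof}
On $F$ we have $V\ge1$ and $R\le V+2$, so $V/R\ge1/3$. Since \eqref{eq:pfdr} implies $E[V/(R\vee1)]\le q_1$, the first claim follows.

For the second claim we may assume $N<\infty$. We build a joint law with a single signal which nearly always has a null copy. Put $K=J-1$, and let $Q$ be the measure with density $\min\{e^{\Lambda(N)},K/2\}$ with respect to $P_0$. Then $Q\le P_1$, and $Q$ has mass $1-h$, where
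\[
h\le P_1(e^{\Lambda(N)}>K/2)\le\gamma_1(J/3).
\]
Since $Q/K\le P_0/2$, the measure
\[
\nu=P_0-Q/K-\tfrac12(1-h)(1-1/K)P_0
\]
is nonnegative. Its mass is $c=h+\frac12(1-h)(1-1/K)>0$. Define three measures on arrays.
\begin{itemize}
\item Under $M_1$, stream 1 is drawn from $Q$ and copied to a uniformly chosen position $i\ge2$. The other $J-2$ streams are drawn independently of these choices, from the law of the null streams in the given twin law.
\item $M_2$ is the same, except that the other $J-2$ streams are i.i.d.\ with law $\nu/c$.
\item Under $M_3$, stream 1 is drawn from $P_1-Q$, and the other $K$ streams are i.i.d.\ with law $\nu/c$.
\end{itemize}
Under $\frac12M_1+\frac12M_2+M_3$, stream 1 has law $P_1$. Every other stream has law $Q/K+\frac12(1-h)(1-1/K)P_0+\nu=P_0$. So this is a joint law with one signal, and \eqref{eq:pfdr} applies to it.

Fix an array $x$ in which streams 1 and $i$ coincide. By symmetry, the variables $\ind\{1\text{ rejected}\}/(R\vee1)$ and $\ind\{i\text{ rejected}\}/(R\vee1)$ have the same conditional mean given $x$. Their sum is at most $\ind\{R>0\}$. As stream 1 is the only signal,
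\[
E(Z\mid x)\ge(\tfrac12-q_1)P(R>0\mid x)\ge\tfrac14P(R>0\mid x).
\]
Use this bound under $M_1$ and $M_2$, and use $Z\ge-q_1$ under $M_3$. Then \eqref{eq:pfdr} gives $0\ge M_1(R>0)/8-q_1h$, so $M_1(R>0)\le2h$. By symmetry this quantity is unchanged if we fix $i=2$. Replacing $Q$ by $P_1$ then gives the twin law and adds mass $h$. Hence $P(R>0)\le3h$.
\end{proof}

For $k\in[J-2]$ and a path $\omega$, consider the following array. Streams 1 and 2 share a path with law $P_1$. Streams $3,\ldots,k+2$ all equal $\omega$. The remaining streams share an independent path with law $P_0$. Denote its law by $\bB_k(\,\cdot\mid\omega)$, and write $\bB_k$ for the joint law obtained by drawing $\omega$ independently from $P_1$. The latter has $k+2$ signals.

The construction in the next proof is modeled on the extremal laws of \citet{Hommel83} and \citet{GR08}. The conclusion is related to the duality for merging $p$-values in \citet{VWW22}.

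\begin{lemma}\label{lem:plant}
Let $H$ be either $F$ or $\{R>0\}$. Suppose a symmetric procedure has $P(H)\le\eta$ under every twin law. Then there is a function $G\ge0$ of one path such that $E_0G\le3\eta$ and
\[
\bB_k(H\mid\omega)\le2\eta+kG(\omega)/J\qquad\text{for all }\omega\text{ and all }k\in[J-2].
\]
\end{lemma}

\begin{proof}
Put $K=J-2$ and $g(\omega)=\max_k(K/k)\{\bB_k(H\mid\omega)-2\eta\}_+$. Since $J/K\le3/2$, it suffices to prove $E_0g\le2\eta$ and take $G=Jg/K$. We may assume $E_0g>0$. Let $k(\omega)$ be the smallest maximizer, and put
\[
A=\{g>0\},\qquad z=E_0[\ind_AK/k(\omega)],\qquad w=\frac1{2(z\vee1)}.
\]
Define a measure $M$ on streams $3,\ldots,J$ as follows. Draw $\omega$ from $w\ind_A\{K/k(\omega)\}\,dP_0$ and place it on a uniformly chosen set of $k(\omega)$ streams. Give the other streams a common independent path with law $P_0$.

The mass of $M$ is $wz\le1/2$, and each of its marginals is at most $wP_0+wzP_0\le P_0$. Add to $M$ the product of the normalized residual marginals, with weight $1-wz$. This gives a law for $K$ null streams, and adjoining independent twins gives a twin law. By symmetry,
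\[
\eta\ge w\,E_0\Big[\ind_A\frac K{k(\omega)}\bB_{k(\omega)}(H\mid\omega)\Big]=w(E_0g+2\eta z).
\]
If $z\ge1$, the right side is $wE_0g+\eta>\eta$, which is impossible. So $w=1/2$ and $E_0g\le2\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\emph{Part 1.} We may assume $\ESS<\infty$. Given a path $\omega$, let streams $5,\ldots,J$ equal $\omega$. Independently, let streams 1 and 2 share a path with law $P_1$, and let streams 3 and 4 share a path with law $P_0$. The termination time and decision of stream 5 then form a randomized sequential test on $\omega$, truncated at $N$. Let $\alpha,\beta$ be its error probabilities.

If $\omega\sim P_0$, the array has a twin law, so $\alpha\le3\oD_1$ by Lemma~\ref{lem:twin}. If $\omega\sim P_1$, the same lemma applies with the hypotheses and the decisions interchanged and with streams 3 and 4 as the twins. It gives $\beta\le3\oD_2$. This proves attainability. The lower bound of \citet{Wald47} for sequential tests gives
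\[
I_1E_1\tau_5\ge(1-\beta)\log\frac{1-\beta}\alpha+\beta\log\frac\beta{1-\alpha}\ge(1-\beta)\log\frac1\alpha-\log2,
\]
and similarly for $I_2E_0\tau_5$. The streams $5,\ldots,J$ have equal expected termination times, so the bound on $\ESS$ follows.

\medskip\noindent\emph{Part 2, error control.} We treat pFDR; the argument for pFNR is symmetric. Write $\gamma=\gamma_1(y_1)$ and fix a signal stream. Since every $a_k\ge\log16$, Step 2 cannot accept this stream if its statistic stays above $-\log16$. That event has probability at least $15/16$. If the statistic also reaches $\log y_1$ by time $N$, then $R>0$. Both events are increasing in the independent increments $\xi_i$, so they are nonnegatively correlated by Harris's inequality \citep{Harris60}. Thus
\begin{equation}\label{eq:Rpos}
P(R>0)\ge15\gamma/16.
\end{equation}

Let $V_0$ be the number of null paths that reach $\log y_1$ by time $N$. Let $V_\phi$ be the number of null paths that $\phi$ rejects, whether or not they are observed until $N$, with $V_\phi=0$ if $N=\infty$. Put $Y_j=\uD_1\sup_n e^{\Lambda^{(j)}(n)}$.

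A stream rejected in Step 1 has reached $b_R$, since $b_k$ is nonincreasing. So either it has reached $\log y_1$, or $Y_j\ge(J/R)^2$. In the latter case $Y_j\ge1$ and $1/R\le\sqrt{Y_j}/J$. Step 3 makes rejections only if $R\ge\eps J$. It overrules provisional acceptances only if there are fewer than $\eps J$ of them and $R>(1-\eps)J$. Therefore
\begin{equation}\label{eq:fdp}
\frac V{R\vee1}\le V_0+\frac1J\sum_{j\text{ null}}\sqrt{Y_j}\,\ind\{Y_j\ge1\}+\frac{V_\phi}{\eps J}+\frac\eps{1-\eps}\ind\{R>0\}.
\end{equation}
By \eqref{eq:ville}, $EV_0\le q_1\gamma/8$, and for null $j$,
\[
E[\sqrt{Y_j}\,\ind\{Y_j\ge1\}]\le\uD_1+\int_1^\infty\uD_1x^{-2}\,dx=q_1\gamma/8.
\]
Also $EV_\phi/(\eps J)\le\uD_1=q_1\gamma/16$ and $\eps/(1-\eps)\le4q_1/7$. Together with \eqref{eq:Rpos}, these give
\[
E(Z)\le\tfrac5{16}q_1\gamma-\tfrac37q_1P(R>0)\le0.
\]

\medskip\noindent\emph{Part 2, sample size.} Put $L_i=\log(1/\uD_i)$ and $d=\delta(I_1\wedge I_2)/4$. After the decisions at a time $1\le n<N$, fewer than $Je^{-dn}$ active streams have $\Lambda^{(j)}(n)\ge L_1+2dn$. Indeed, if $s'\ge Je^{-dn}$ such streams remained, all of them would be at least $b_{s'}$, and Step 1 would have rejected them as well. The same holds for the active streams with $\Lambda^{(j)}(n)\le-L_2-2dn$.

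So if there are $m_1$ signals, the expected fraction of streams active after time $n$ is at most
\[
2e^{-dn}+\frac{m_1}JP_1(\Lambda(n)<L_1+2dn)+\frac{J-m_1}JP_0(\Lambda(n)>-L_2-2dn).
\]
This bound is trivial for $n=0$, and its sum over $n\ge0$ bounds $J^{-1}\sum_jE\tau_j$. For $n\ge L_1/\{(1-\delta)I_1\}$, the first probability is at most $P_1(\Lambda(n)<(1-\delta/2)nI_1)$. This decays geometrically by Chernoff's bound, which applies because $E_1e^{-\xi_1}=1$. The second probability is handled in the same way, and summing proves the claim. \qed

\section{Proofs of Theorem~\ref{thm:kraft} and Corollary~\ref{cor:by}}

We first collect standard estimates for one stream. Write $T(b)$ for its first passage time over $b$. Note that $I_1\psi$ is nondecreasing and $1$-Lipschitz.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(i)] Let $\sigma$ be a stopping time that is either at most $N$ or infinite, with $P_0(\sigma<\infty)\le e^{-b}$. Then $E_1(\sigma\wedge N)\ge\psi(b)-1/I_1$.
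\item[(ii)] For $b\ge0$, $E_1\{T(b)\wedge N\}\le\psi(b)+C$.
\item[(iii)] For $0\le b\le b'\le b+\log4<\infty$, $E_1\{T(b')-T(b)\}^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Read $b\wedge\Lambda(N)$ as $b$ if $N=\infty$. The case $b=\infty$ is trivial.

(i) We may assume $E_1(\sigma\wedge N)<\infty$. Since $x\le e^x$,
\[
\Lambda(\sigma\wedge N)\ge b\wedge\Lambda(N)-e^{b-\Lambda(\sigma)}\ind\{\sigma<\infty\}.
\]
The last term has $P_1$-mean $e^bP_0(\sigma<\infty)\le1$. Now apply Wald's identity.

(ii) With $T=T(b)$,
\[
\Lambda(T\wedge N)\le b\wedge\Lambda(N)+\{\Lambda(T)-b\}+\sup_{n\ge T}\{\Lambda(T)-\Lambda(n)\}.
\]
The overshoot has mean at most $E_1\xi_1^2/I_1$ by \citet{Lorden70}. The supremum exceeds $x$ with probability at most $e^{-x}$, so its mean is at most $1$. Apply Wald's identity again.

(iii) By the strong Markov property, the difference is stochastically at most $T(\log4)$. Moreover $P_1(T(\log4)>n)\le2(E_1e^{-\xi_1/2})^n$, and $E_1e^{-\xi_1/2}<1$.
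\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:kraft}, Part 1.} Put $\eta=3\oD$. We may assume $2\eta<1$, as otherwise there is nothing to prove. By Lemma~\ref{lem:twin}, Lemma~\ref{lem:plant} applies with $H=F$. Using its function $G$, define
\[
e^{-B_m}=E_0\big[\{1\wedge(mG/J)\}^2\big].
\]
Summing two geometric series, over $m\le J/G$ and over $m>J/G$, gives $\sum_{m\in\mM}\min\{J/m,\,mG^2/J\}\le4G$. Taking expectations proves the first inequality in \eqref{eq:kraft}.

Fix $m\in\mM$. Let $h_n(\omega)$ be the $\bB_m(\,\cdot\mid\omega)$-probability that stream 3 is rejected by time $n$. It depends only on the first $n$ observations of $\omega$, and $h_n(\omega)\le2\eta+mG(\omega)/J$. For $0<x<1-2\eta$ define the stopping time
\[
\sigma_x=\inf\{n\le N:h_n(\omega)\ge2\eta+x\},\qquad\inf\emptyset=\infty.
\]
By Markov's inequality, $P_0(\sigma_x<\infty)\le P_0(mG/J\ge x)\le e^{-B_m}/x^2$. Lemma~\ref{lem:walk}(i) then gives
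\[
E_1(\sigma_x\wedge N)\ge\psi(B_m)-\{1+2\log(1/x)\}/I_1.
\]
Because the procedure is rejective, $\sigma_x\wedge N$ is the conditional quantile of $\tau_3$ given $\omega$ at level $2\eta+x$. Hence, under $\bB_m$ and for any integrable function $T^*\ge0$ of $\omega$,
\begin{equation}\label{eq:late}
E(\tau_3-T^*)_+\ge\int_0^{1-2\eta}E_1(\sigma_x\wedge N-T^*)\,dx\ge(1-2\eta)\{\psi(B_m)-E_1T^*\}-3/I_1.
\end{equation}
By symmetry the same bound holds for each of the signal streams $3,\ldots,m+2$. Taking $T^*=0$ proves the second inequality in \eqref{eq:kraft}.

\medskip\noindent\emph{Part 2.} If all $B_m=\infty$, then $\psi(B_m)=N$ and we take $c_k=\infty$. Otherwise define, for $k\in\mM$,
\[
e^{-c_k'}=\tfrac13\max_{m\in\mM}e^{-B_m}\{1\wedge(k/m)^2\}.
\]
Then $c'_k$ is nonincreasing, $c'_{k/2}\le c'_k+\log4$, and $c'_m\le B_m+\log3$. Also
\[
\sum_{k\in\mM}\frac Jke^{-c'_k}\le\frac13\sum_{m\in\mM}\frac Jme^{-B_m}\sum_{k\in\mM}\min\Big\{\frac mk,\frac km\Big\}\le\uD,
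\]
so in particular $c_k'>0$. Take $c_k=c_k'$ for FDR, and $c_k=c'_k\wedge\log y_1$ for pFDR.

If $R>0$, the final rejection set consists of the streams that have reached $c_k$, for some $k\le R$. For FDR, \eqref{eq:ville} therefore gives $E[V/(R\vee1)]\le\sum_k(J/k)e^{-c'_k}\le q_1$. For pFDR we add the expected number of nulls that reach $\log y_1$, and obtain
\[
E[V/(R\vee1)]\le\uD_1+q_1\gamma_1(y_1)/8\le q_1\gamma_1(y_1).
\]
Since $c_1\le\log y_1$, we have $P(R>0)\ge\gamma_1(y_1)$ whenever there is a signal. This proves \eqref{eq:pfdr}.

Now let $S$ be a set of $m\in\mM$ signals. For $k\in\mM$ with $k\le m$, let $S_k$ be the set of $j\in S$ for which $T_j(c_k)$ is strictly less than the $k$th smallest of the times $T_i(c_k)$, $i\in S$. Then $|S_k|<k$ and $S_1=\emptyset$. If $j\in S\setminus S_k$, then $\tau_j\le T_j(c_k)\wedge N$. Using the largest $k\le m$ with $j\notin S_k$ and telescoping gives
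\begin{equation}\label{eq:wait}
\tau_j\le T_j(c_m)\wedge N+\sum_{k\in\mM,\;2\le k\le m}\ind\{j\in S_k\}\{T_j(c_{k/2})-T_j(c_k)\}.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:walk}(iii), whatever the joint law,
\[
E\sum_{j\in S_k}\{T_j(c_{k/2})-T_j(c_k)\}\le\sqrt{k\cdot Cm}.
\]
The sum of $\sqrt{km}$ over powers of two $k\le m$ is at most $4m$. So the last term in \eqref{eq:wait}, averaged over $j\in S$, has expectation at most $C$. Lemma~\ref{lem:walk}(ii) and $c_m\le B_m+\log3$ complete the proof. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:by}.} Put $B_m^*=\log\{J/(mq_1)\}$, and note that $\log|\mM|=\log\log J+O(1)$. By \eqref{eq:kraft}, $\sum_m e^{-(B_m-B_m^*)}\le36$. Hence $B_m-B_m^*\ge\log(|\mM|/72)$ for at least half of the $m$. The lower bound follows from \eqref{eq:late} with $T^*=T(B_m^*)$ and Lemma~\ref{lem:walk}(ii).

For the upper bound take $B_m=B_m^*+\log|\mM|$ in Part 2, which gives $c_m=B_m+\log3$. By Lemma~\ref{lem:walk}(i) and (ii), the nonnegative variable $T_j(c_m)-T_j(B_m^*)$ has $P_1$-mean at most $(\log|\mM|)/I_1+C$. Now use \eqref{eq:wait}. \qed

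\section{Proofs for Section~\ref{sec:normal}}

\subsection{Proofs of Theorem~\ref{thm:trade} and Proposition~\ref{prop:free}}

The test based on the sign of $\Lambda(N)$ minimizes the sum of the two error probabilities. Both of its error probabilities equal $\Phi(-\mu\sqrt N/2)=J^{-t/4+o(1)}$. We have $\kappa(t)>t/4$ for $t<1/2$, and $\kappa(t)<t/4$ for $t>1/2$. So by \eqref{eq:kappa}, for large $J$, the necessary condition in Theorem~\ref{thm:two} fails in the first case and the sufficient condition holds in the second. The two bounds on $\ESS$ in that theorem agree to first order on letting $\delta\downarrow0$. If $N\ge\log J/I$, then $\gamma_i(y_i)\ge1/2-o(1)$, so the upper bound is $O(1)$. This proves Theorem~\ref{thm:trade}.

For the proposition, fix $N$ with $\Phi(-\mu\sqrt N/2)\le\eps^2/4$. At time $N$, reject the streams with $\Lambda^{(j)}(N)\ge\log y_1$ and accept those with $\Lambda^{(j)}(N)\le-\log y_2$. Apply Step 3 of Section~\ref{sec:capped} to the others, with $\phi$ the test based on the sign of $\Lambda(N)$. Let $V_0$ now count the nulls with $\Lambda^{(j)}(N)\ge\log y_1$, and put $\pi=P_1(\Lambda(N)\ge\log y_1)$. Then $EV_0\le q_1\pi/8$, and as in \eqref{eq:fdp},
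\[
\frac V{R\vee1}\le V_0+\Big(1\wedge\frac{V_\phi}{\eps J}+\frac{4q_1}7\Big)\ind\{R>0\}.
\]
Under any joint law, the FDR is thus at most $q_1/8+\eps/4+4q_1/7<q_1$.

If there is a signal, then $P(R>0)\ge\pi=\exp\{-O(\log^2J)\}$. Under independence, Hoeffding's inequality gives $P(V_\phi>\eps^2J/2)\le e^{-\eps^4J/8}=o(\pi)$. So the pFDR is at most $q_1(1/8+1/4+4/7)+o(1)$, which is less than $q_1$ for large $J$. The type~II metrics are symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}

The function $\rho(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu\sqrt N)$ is the largest power of a level $\alpha$ test on one path. It is increasing and concave, with $\rho(0)=0$. Normal tail estimates give, uniformly for bounded $a\ge0$,
\begin{equation}\label{eq:roc}
\rho(J^{-a})=J^{-\lambda(a)+o(1)},\qquad\text{where }\lambda(a)=(\sqrt a-\sqrt t)_+^2.
\end{equation}
Also $\rho(J^{-a})\to1$ for fixed $a<t$. The function $\lambda$ is convex and nondecreasing, and $\lambda(1+\kappa)=\kappa$ because $1+\kappa=(1+t)^2/(4t)$.

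Put $\zeta(v)=v+\lambda(\kappa+v)$. We claim that for $u\ge0$,
\begin{equation}\label{eq:sign}
\zeta(u)-t\text{ has the same sign as }u-u_{\rm ind}(t).
\end{equation}
If $\kappa+u\le t$, both are negative, since $u_{\rm dep}<u_{\rm ind}$. Otherwise $\zeta(u)-t=\kappa+2u-2\sqrt{t(\kappa+u)}$. This has the sign of $4u^2+4u(\kappa-t)+\kappa^2-4t\kappa$, a quadratic whose roots are $u_{\rm ind}$ and a negative number. This proves \eqref{eq:sign}.

\medskip\noindent\emph{Part 1, error control.} Suppose there are $m_1\ge1$ signals. The first part of the procedure gives $P(R>0)\ge\pi$. Let $k$ be the power of two in $(m_1/2,m_1]$, and let $S$ be a set of $k$ signals. The second part gives
\[
P(R>0)\ge E\{1\wedge(|A_k|/k)\}\ge E|A_k\cap S|/k=\pi_k\ge\pi_{m_1}/2,
\]
where the last step uses concavity of $\rho$.

The false discovery proportion of a union of sets is at most the sum of their proportions. The first part contributes at most $q_1\pi/8$ to the FDR. Given the data, $A_k$ is selected with probability at most $|A_k|/k$, so it contributes at most $J\alpha'_k/k=q_1\pi/(8\ell)$. There are at most $\ell$ such sets, so the second part also contributes at most $q_1\pi/8$.

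Let $r$ be the number of rejections in the third part. If $r\ge2m_1$, then the step down rule has passed rank $2m_1$, so at least $m_1$ nulls have $p_j\le\alpha_{2m_1}$. By Markov's inequality and concavity, this has probability at most $J\alpha_{2m_1}/m_1\le q_1\pi_{m_1}/4$. If $1\le r<2m_1$, then every rejected $p$-value is at most $\alpha_r\le\theta r$, where $\theta=q_1\pi_{m_1}/(8\ell J)$. For null $j$, the argument of \citet{BY01} gives
\[
E\max_{k\in[J]}\frac{\ind\{p_j\le\theta k\}}k\le\theta\sum_{k=1}^J\frac1k\le\theta\ell.
\]
So the third part contributes at most $q_1\pi_{m_1}(1/4+1/8)$. Altogether,
\[
E[V/(R\vee1)]\le q_1\pi/4+3q_1\pi_{m_1}/8\le q_1P(R>0).
\]

\medskip\noindent\emph{Part 1, power.} Suppose $u<u_{\rm dep}$, and take the power of two $k\in(m/4,m/2]$. Then $\alpha'_k=J^{-\kappa-u+o(1)}$, so $\rho(\alpha'_k)\to1$. By Markov's inequality, the fraction of signals in $A_k$ tends to $1$ in probability, uniformly over joint laws. When this fraction is at least $1/2$, we have $|A_k|\ge k$ and $A_k$ is rejected. Hence $\Pi_{\rm dep}\to1$.

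Suppose next that $u<u_{\rm ind}$ and the streams are independent. Then $t>1/5$, and so $t+\kappa<1$. Since $u_{\rm ind}\le t$, it follows that $u+\kappa<1$. Let $Y_k$ be the number of signals with $p_j\le\alpha_k$, which is binomial. For $k=J^{1-v}$ we have $\alpha_k=J^{-\zeta(v)+o(1)}$. So uniformly in $v\in[0,1]$,
\[
EY_k/k=J^{\chi(v)+o(1)},\qquad\text{where }\chi(v)=v-u-\lambda(\zeta(v)).
\]
The function $\chi$ is concave. It satisfies $\chi(u)=0$ by \eqref{eq:sign}, and $\chi(1)=1-u-\kappa>0$. Choose $v_0\in(u,1)$ with $\zeta(v_0)<t$. By concavity, $\chi$ is bounded below by a positive constant on $[v_0,1]$. Chernoff's bound and a union bound then show that, with probability tending to $1$, $Y_k\ge k$ for all $k\le J^{1-v_0}$.

For $k_0=\lceil J^{1-v_0}\rceil$ we have $\rho(\alpha_{k_0})\to1$. So for any $\delta>0$, $Y_{k_0}\ge(1-\delta)m$ with probability tending to $1$. On these two events the step down rule passes every rank up to $(1-\delta)m$, which exceeds $k_0$ for large $J$. It therefore rejects every stream with $p_j\le\alpha_{k_0}$. Hence $\Pi_{\rm ind}\to1$.

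\medskip\noindent\emph{Part 2, the bound on $\Pi_{\rm dep}$.} Apply Lemmas~\ref{lem:twin} and~\ref{lem:plant} with $H=\{R>0\}$ and $\eta=3\gamma_1(J/3)=J^{-\kappa+o(1)}$. The test function $1\wedge(kG/J)$ has level at most $3\eta k/J$. By the Neyman--Pearson lemma and \eqref{eq:roc}, uniformly in $1\le k\le m-2$,
\begin{equation}\label{eq:budget}
\bB_k(R>0)\le2\eta+\rho(3\eta m/J)=J^{-\lambda(\kappa+u)+o(1)}.
\end{equation}
Here we used $\lambda(\kappa+u)\le\lambda(\kappa+1)=\kappa$. If $u>u_{\rm dep}$, the right side tends to $0$. Since $\bB_{m-2}$ has $m$ signals, $\Pi_{\rm dep}\to0$.

\medskip\noindent\emph{Part 2, the bound on $\Pi_{\rm ind}$.} Let $u>u_{\rm ind}$. We build a joint law with far fewer than $m$ signals that occasionally imitates $m$ independent signals. By \eqref{eq:sign} and $u>u_{\rm dep}$, we can fix $\delta>0$ such that
\begin{equation}\label{eq:gap}
\lambda(\kappa+u)>(t-u)_++2\delta.
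\end{equation}
Put $h=(t+\delta)\log J$, so that $P_1(\Lambda(N)>h)=J^{-\delta^2/(4t)+o(1)}$. Fix $0<\delta'<\min\{\delta,\delta^2/(4t),1-u\}$ and put $m'=\lfloor mJ^{-\delta'}\rfloor$. For large $J$ we have $3\le m'\le J/2$.

Generate $m$ paths from $P_1$, called \emph{apparent signals}, and $J-m$ paths from $P_0$, all independent. Let $A$ be the event that at most $m'$ apparent signals have $\Lambda(N)>h$. By Markov's inequality, $P(A)\to1$. Place the $m'$ apparent signals with the largest $\Lambda(N)$ in positions $1,\ldots,m'$, in random order. Place the remaining paths in the other positions, also in random order. Let $M$ be the law of this array restricted to $A$.

The first $m'$ marginals of $M$ are equal, and are at most $(m/m')P_1$. The other marginals are also equal. On $A$, every apparent signal in those positions has $\Lambda(N)\le h$, so these marginals are at most
\[
\frac{(J-m)P_0+me^hP_0}{J-m'}\le2(1+me^h/J)P_0.
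\]
Let $w=\frac12\min\{m'/m,\;1/(2+2me^h/J)\}$, so that $w\ge J^{-(t-u)_+-\delta+o(1)}$. Then $wM$ has mass $s\le1/2$, and its two kinds of marginals are dominated by $P_1$ and $P_0$ respectively. Subtract them from $P_1$ and $P_0$ and divide by $1-s$. This gives probability laws $P_1'\le2P_1$ and $P_0'\le2P_0$.

Define $\bB'$ like $\bB_{m'-2}$, with $P_1',P_0'$ in place of $P_1,P_0$. It is built from three independent paths, so $\bB'\le8\bB_{m'-2}$. Now $wM+(1-s)\bB'$ is a joint law whose signals are the streams $1,\ldots,m'$. By \eqref{eq:pfdr}, \eqref{eq:budget} and \eqref{eq:gap},
\[
\int Z\,dM\le8q_1\bB_{m'-2}(R>0)/w\to0.
\]

Let $Y$ be the number of apparent signals that are rejected. If $Y>m'$, then $V/R\ge1-m'/Y\ge(Y-m')/m$. So in every case $Z\ge(Y-m')/m-q_1$. By symmetry of the procedure, $EY/m=\Pi_{\rm ind}$. Hence
\[
\Pi_{\rm ind}\le q_1+m'/m+P(A^c)+\int Z\,dM\le q_1+o(1).
\]
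This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:block}}

Choose one of the single streams uniformly at random as the only signal, and let $P$ be the resulting mixture law. Then $E(Z)\le0$ under $P$. Given the data, single stream $j$ is the signal with probability $\theta_j=L_j/\sum_iL_i$, where $L_i=e^{\Lambda^{(i)}(N)}$ and the sum is over the single streams.

Let $H$ be the event that some stream in a block is rejected. We have $Z\ge1/4$ on $H$, and $Z\ge0$ whenever $R\ne1$. If the only rejection is single stream $j$, the conditional mean of $Z$ is $1-q_1-\theta_j\ge-\theta_j\ind\{\theta_j>1/2\}$. Therefore $P(H)/4\le E\sum_j\theta_j\ind\{\theta_j>1/2\}$. The right side is the probability that the signal's likelihood ratio exceeds the sum $\Sigma$ of those of the other single streams. So for every $\delta>0$,
\[
P(H)/4\le P_1(\Lambda(N)>(1-\delta)\log J)+P(\Sigma<J^{1-\delta}).
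\]
There are at least $J/2-1$ null single streams. The number of them with $\Lambda(N)\ge t\log J$ is binomial with mean $J^{1-t+o(1)}$, and each contributes at least $J^t$ to $\Sigma$. By Chernoff's bound, the last probability in the display is smaller than every power of $1/J$. Letting $\delta\downarrow0$ gives $P(H)\le J^{-\kappa+o(1)}$.

Let $g_i(\omega)=P(H\mid\text{block }i\text{ has path }\omega)-P(H)$. The blocks are independent, so the $g_i$ are the projections of $\ind_H-P(H)$ on mutually orthogonal subspaces. Bessel's inequality gives $\sum_iE_0g_i^2\le P(H)$. There are $J^{u+o(1)}$ blocks, so some block $i$ has $E_0g_i^2\le J^{-\kappa-u+o(1)}$.

Since $g_i^2$ takes values in $[0,1]$ and $\kappa+u>t$, the Neyman--Pearson lemma and \eqref{eq:roc} give $E_1g_i^2\to0$. So when block $i$ consists of signals, $H$ has probability $P(H)+E_1g_i\to0$. This is an average over the position of the single signal, so it also holds for some position. The power is then at most $o(1)+1/(m+1)$, which tends to $0$. \qed

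\end{document}
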